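# Self-Tuning Undoes Supervised Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised kernel thinning selects $m$ labeled points on which kernel ridge regression (KRR) can be far more accurate than on $m$ i.i.d. points. Its guarantees assume that the ridge parameter is supplied from outside. We ask whether the gain survives when the parameter is tuned on the coreset itself. For the standard criteria it does not, even if the selector knows the regression function. We prove a deterministic inequality for generalized cross-validation (GCV) and marginal likelihood: on every dataset, the squared norm of the tuned fit is at least half the variance it would have under independent noise. This rules out the quadratic gain of thinning for arbitrary coresets. For coresets that represent the covariate distribution, the best possible choice of points has no better worst-case rate than i.i.d. subsampling, and this extends to leave-one-out and $V$-fold cross-validation. Finally, we give a recalibrated criterion that adapts to unknown Sobolev smoothness $\beta$ from the coreset alone. Its exponent can be made arbitrarily close to $2\beta/(\beta+d)$, compared with the i.i.d. exponent $2\beta/(2\beta+d)$.

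## 1 Introduction

A coreset is meant to stand in for a dataset. Kernel thinning (KT) [1, 2] builds coresets for integration, and Gong, Choi and Dwivedi [3] extended it to regression by thinning covariates and labels jointly. For finite-rank kernels, they report that KRR on $m$ of the $n$ input points has squared error $\tilde O(1/n+1/m^2)$, whereas subsampling gives order $1/m$. Thus about $\sqrt n$ points suffice.

The theorems of [3] prescribe the ridge parameter $\lambda$. Their simulations choose it on $10^4$ held-out points, while the coresets have between 16 and 128 points. A user who receives only the coreset would run cross-validation or empirical Bayes on it. *Is there any way to choose the coreset so that this user still benefits?*

Theoretical work on data selection typically fixes the learner's regularization [4, 5, 6]. Ding et al. [7] design synthetic data to preserve the outcome of hyperparameter search. The closest theory concerns correlated errors. Altman [8] and Hart [9] showed that correlation misleads cross-validation, with negative correlation causing oversmoothing, and Krivobokova and Kauermann [10] found likelihood-based tuning to be more robust. Thinning makes nearby errors cancel, so these results suggest trouble for KT. However, they assume a stochastic error model, and they do not constrain a selector who anticipates the tuning rule and compensates for it. We know of no earlier lower bound that does.

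**Our contributions.** We bound the error of self-tuned KRR from below on its *most favorable* dataset.

- Every fit tuned by GCV or marginal likelihood obeys a variance floor, for all kernels and all data (Thm. 1).
- For these two criteria and arbitrary coresets, the worst-case squared uniform error is $\Omega(1/m)$, already for a rank-two kernel. It is $\Omega(m^{-4s/(4s+d)})$ for Sobolev kernels of order $s$ (Thm. 2).
- For representative coresets, all four standard criteria are limited to the i.i.d. rate, which is $m^{-2s/(2s+d)}$ for Sobolev kernels (Thm. 3).
- A representative thinned coreset does contain enough information to tune $\lambda$ at a polynomially faster rate (Thm. 4). This rate also improves on the Sobolev guarantee of [3], where $\lambda$ is prescribed.

## 2 Problem setup

The input consists of $n$ i.i.d. pairs with $X\sim\mathbb P$ and $f^\star(x)=\mathbb E[Y\mid X=x]$. A coreset is a list $(x_i,y_i)_{i=1}^m$ with empirical measure $\mathbb Q$ and label vector $y\ne0$. In our lower bounds it may depend on $f^\star$ and need not be a subset of the input. We write $\|\cdot\|_2$ and $\|\cdot\|_m$ for the $L^2(\mathbb P)$ and $L^2(\mathbb Q)$ norms, and $|\cdot|$ for the Euclidean norm. Labels in $\{-1,1\}$ are called *binary*.

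**Thinned KRR estimator.** Let $k$ be a kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and norm $\|\cdot\|_k$, and write $k_x=k(x,\cdot)$. Define
$$\hat f_\lambda=\arg\min_{f\in\mathcal H}\ \|y-f\|_m^2+\lambda\|f\|_k^2 .$$
Its fitted values are $\mathbf Hy$, where $\mathbf H=\mathbf K(\mathbf K+m\lambda \mathbf I)^{-1}$ and $\mathbf K$ is the Gram matrix. We use throughout the following functions of $\lambda$:
$$T=\operatorname{tr}\mathbf H,\qquad T_2=\operatorname{tr}\mathbf H^2,\qquad R=|y-\mathbf Hy|^2,$$
$$E=|\mathbf Hy|^2=m\|\hat f_\lambda\|_m^2,\qquad B=y^\top\mathbf H(\mathbf I-\mathbf H)y=m\lambda\|\hat f_\lambda\|_k^2 .$$
Values at $\lambda=0$ and $\lambda=\infty$ are limits, so $\hat f_\infty=0$.

Let $\Sigma=\mathbb P[k_x\otimes k_x]$ have positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and $L^2(\mathbb P)$-orthonormal eigenfunctions $\phi_j\in\mathcal H$. Let $\hat\Sigma=\mathbb Q[k_x\otimes k_x]$ have eigenvalues $\hat\mu_1\ge\hat\mu_2\ge\cdots$. Then $\mathbf H$ has eigenvalues $\theta_j=\hat\mu_j/(\hat\mu_j+\lambda)$.

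**Sobolev kernels.** In our running example, $\mathbb P$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^d$. For $t>d/2$, let
$$k_t(x,x')=c_t\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-t}e^{i\omega\cdot(x-x')},$$
with $c_t$ chosen so that $k_t(x,x)=1$. Then $\|g\|_{k_t}^2=c_t^{-1}\langle g,(1-\Delta)^tg\rangle_2$, the $\phi_j$ form the real Fourier basis, and $\mu_j\asymp j^{-2t/d}$.

## 3 Tuning thinned regression

### 3.1 Standard criteria

We consider GCV [11], the marginal likelihood with its scale profiled out [12], and leave-one-out cross-validation:
$$\mathrm{GCV}=\frac{R}{(m-T)^2},\qquad \mathrm{ML}=m\log\big(y^\top(\mathbf I-\mathbf H)y\big)-\log\det(\mathbf I-\mathbf H),$$
$$\mathrm{LOO}=\sum_{i=1}^m\frac{(y_i-\hat f_\lambda(x_i))^2}{(1-\mathbf H_{ii})^2}.$$
For $V$-fold cross-validation, fold labels $v_1,\dots,v_m$ are drawn independently and uniformly from $\{1,\dots,V\}$ after the coreset is fixed. The criterion is $\mathrm{CV}=\frac1m\sum_i(y_i-f_{v_i}(x_i))^2$, where
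$$f_v=\arg\min_{f\in\mathcal H}\ \frac{V}{(V-1)m}\sum_{i:v_i\neq v}(y_i-f(x_i))^2+\lambda\|f\|_k^2 .$$

**Definition 1 (Admissible choice).** A value $\hat\lambda\in[0,\infty]$ is *admissible* for a criterion $F$ if $F(\hat\lambda)\le F(\infty)$ and, when $0<\hat\lambda<\infty$, also $F'(\hat\lambda)=0$. We write $\hat f=\hat f_{\hat\lambda}$.

Every global minimizer is admissible. So is every local minimizer that scores at least as well as the zero function.

### 3.2 Background on kernel thinning

Our upper bound uses the following guarantee of Carrell et al. [13, Def. 3 and Tab. 1]. Let $\mathbb P_n$ be the empirical measure of the input and let $k_{\rm alg}$ be a bounded kernel. For its permitted output sizes $\sqrt n\le m\le n$, the algorithm KH-Compress$(\delta)$ uses $O(m^2\log m)$ kernel evaluations. Conditionally on the input, there is an event $\mathcal E$ of probability at least $1-\delta/2$ such that
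$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{(\mathbb P_n-\mathbb Q)g}\big]\le e^{\nu^2\|g\|_{k_{\rm alg}}^2/2},\qquad \nu=O\big(\log(m/\delta)/m\big).\tag{1}$$
This is stated in [13] for $g$ in the span of the kernel sections. It extends to the whole RKHS by orthogonal projection.

### 3.3 A recalibrated criterion

Let the regression kernel be $k_s$ and fix $r$ with $d/2<r<s-d/2$. We thin with the Nadaraya–Watson meta-kernel of [3], built from the rougher kernel $k_r$:
$$k_{\rm alg}((x,y),(x',y'))=k_r(x,x')(1+yy').\tag{2}$$
Define
$$\psi(\lambda)=\frac{\lambda^{-d/2s}}{n}+\frac{\lambda^{-(d+2r)/2s}}{m^2},$$
and let $\tau_0$ solve $\psi(\tau_0)=\tau_0^{r/s}$. Following the usual recipe for penalized model selection [14], choose
$$\tilde\lambda\in\arg\min_{\tau_0\le\lambda\le1}\ \Big\{\tfrac1m\,y^\top(\mathbf I-\mathbf H)y+\psi(\lambda)\log^4n\Big\}.\tag{3}$$
Apart from the number $n$, this rule uses no information about the discarded data.

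## 4 Main results

### 4.1 Arbitrary coresets

**Theorem 1 (Variance floor).** Take any kernel and any coreset, and let $\hat\lambda$ be admissible for GCV or ML. There is a number $\hat\sigma$ with $\|y-\hat f\|_m\le\hat\sigma\le\|y\|_m$ such that, at $\hat\lambda$,
$$E\ \ge\ \tfrac12\hat\sigma^2\,T_2\qquad\text{and}\qquad B\ \le\ E+\hat\sigma^2\,T.\tag{4}$$

The proof is in App. A. The quantity $\hat\sigma^2T_2$ is the total variance that $\mathbf Hy$ would have under independent noise of level $\hat\sigma$. A selector can cancel the actual noise, but the criterion still accepts only fits of at least this size. The second inequality limits the roughness of an accepted fit. Together they keep self-tuned KRR away from small, rough functions.

For ML, the stationarity equation $B=\hat\sigma^2T$ is MacKay's [15]. The first inequality comes from the concavity of the complexity penalty in $1/\lambda$. It is analogous to the lower bounds on nonzero coefficients under concave sparsity penalties [16].

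Let $\kappa\in(0,1]$ be a lower bound on $\hat\mu_1$ over all coresets. Call $g\in\mathcal H$ *rough* if $\|g\|_\infty=1$ and every $h\in\mathcal H$ with $\|h-g\|_\infty\le\frac12$ has $\|h\|_k>5/\kappa$. App. B shows that $\kappa$ and a rough $g$ exist for every continuous infinite-rank kernel with positive diagonal on a compact metric space. They also exist for a rank-two linear kernel.

**Theorem 2 (No coreset gives a quadratic gain).** Let $\hat\lambda$ be admissible for GCV or ML.

(a) Let $g$ be rough, $\sigma>0$ and $f^\star=\sigma g/(6\sqrt m)$. Every coreset with $\|y\|_m\ge\sigma$ satisfies
$$\|\hat f-f^\star\|_\infty^2>\frac{\sigma^2}{144\,m}.$$

(b) Let $k=k_s$ for an integer $s>d/2$. For every $m$ there is an $f^\star$ with $\|f^\star\|_k\le1$ such that every coreset with binary labels satisfies
$$\|\hat f-f^\star\|_\infty^2\ge c_{s,d}\,m^{-4s/(4s+d)}.$$

The proof is in App. B. If $k$ is continuous and of finite rank and $\mathbb P$ has full support, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are equivalent on $\mathcal H$. Part (a) then shows that self-tuning can turn the $1/m^2$ of [3, Thm. 2] back into $1/m$, whichever thinning algorithm is used.

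The label condition holds with $\sigma=1$ for binary labels. Under $\mathcal N(0,\sigma_0^2)$ noise, consider any rule that keeps each input point with conditional probability $m/n$, as symmetrized halving does. The expected fraction of retained labels with $|y_i|\le t\sigma_0$ is at most $t$. By Markov's inequality, the condition holds with $\sigma=t\sigma_0/\sqrt2$ with probability at least $1-2t$.

### 4.2 Representative coresets

Thinning algorithms aim to preserve the covariate distribution. We formalize this with a regularized form of the multiplicative guarantee in [3, Prop. 1].

**Definition 2 (Representative coreset).** A coreset is *$(\epsilon,\tau)$-representative* if
$$\big|\|g\|_m^2-\|g\|_2^2\big|\le\epsilon\big(\|g\|_2^2+\tau\|g\|_k^2\big)\qquad\text{for all }g\in\mathcal H.$$

This places no restriction on the labels. The parameter $\tau$ is the smallest regularization level that the coreset is guaranteed to resolve. Let $D(\lambda)=\max\{1,\#\{j:\mu_j\ge\lambda\}\}$.

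**Assumption 1 (Bounded leverage).** There is an $L\ge1$ with $\langle k_x,(\Sigma+\lambda)^{-1}k_x\rangle_k\le L\,D(\lambda)$ for all $x$ and all $\lambda>0$.

For shift-invariant kernels on the uniform torus, the left side equals $\sum_j\mu_j/(\mu_j+\lambda)$. The assumption therefore holds for Sobolev and periodic Gaussian kernels.

**Theorem 3 (The best coreset has the i.i.d. rate).** Suppose Assum. 1 holds, and fix $V\ge2$ and $\delta\in(0,1)$. There are $\epsilon,c_0>0$, depending only on $(L,V,\delta)$, with the following property. Take any $(\epsilon,\tau)$-representative coreset with binary labels and $D(\tau)\log(2m)\le\epsilon m$. Take any
$$f^\star=\alpha\phi_J\qquad\text{with}\qquad \alpha>0,\quad 1\le m\alpha^2\le c_0J.$$

(a) For each of GCV, ML, LOO and CV, every admissible $\hat\lambda\ge\tau$ gives $\|\hat f-f^\star\|_2>\alpha/2$. For CV this holds with probability at least $1-\delta$ over the folds.

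(b) For GCV and ML, if $\mu_J\ge\tau$, then every admissible $\hat\lambda<\tau$ gives $\|\hat f-f^\star\|_m>\alpha/2$.

The proof is in App. C. For $k=k_s$ and $\beta>d/2$, take $J\asymp m^{d/(2\beta+d)}$ and let $\alpha^2$ be a small multiple of $J/m$. For large $m$ this gives a valid binary regression function with $\|f^\star\|_{k_\beta}\le1$ whose squared error is
$$\Omega\big(m^{-2\beta/(2\beta+d)}\big).\tag{5}$$
This is the classical minimax rate for $m$ i.i.d. observations [17], so matching the full-data rate requires $m=\Omega(n)$. For the periodic Gaussian kernel, taking $J$ to be a small multiple of $(\log m)^{d/2}$ gives $\Omega((\log m)^{d/2}/m)$ over the unit ball of $\mathcal H$.

The order of quantifiers differs from that of a minimax bound. Here $f^\star$ is fixed first, and the coreset may then be designed for it.

### 4.3 Recovering the gain

**Theorem 4 (Adaptive tuning from the coreset).** In the setting of Sec. 3.3, let the labels be binary and run KH-Compress$(\delta)$ with the kernel (2). Fix $\epsilon\in(0,\frac12]$ and let $n\ge n_0(s,r,d,\epsilon,\delta)$. Then $D(\tau_0)\log(2m)\le\epsilon m$. Moreover, if $\|f^\star\|_{k_\beta}\le1$ for some unknown $\beta\in[r,s]$, then with probability at least $1-\delta$ the coreset is $(\epsilon,\tau_0)$-representative and
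$$\|\hat f_{\tilde\lambda}-f^\star\|_2^2\le C_{s,r,d}\,\log^4n\,\Big(n^{-\frac{2\beta}{2\beta+d}}+m^{-\frac{4\beta}{2\beta+2r+d}}\Big).\tag{6}$$
When $\beta=s$, the same bound holds for $\|\hat f_{\tilde\lambda}-f^\star\|_m^2$.

The proof is in App. D. Thms. 3 and 4 apply to the same coreset, so the gap between (5) and (6) is due to the tuning rule. The exponent of $m$ in (6) always exceeds the one in (5), and it tends to $2\beta/(\beta+d)$ as $r\downarrow d/2$. For $\beta=s$ it exceeds 1, while the bound of [3] for this kernel has exponent $1-d/2s$.

For example, let $d=1$ and $\beta=s=2$. The standard criteria need $\Omega(n)$ points to reach the full-data rate $n^{-4/5}$. Rule (3) reaches it up to logarithms with $n^{3/5+\gamma}$ points, for any small $\gamma>0$. The corresponding size $n^{(\beta+d)/(2\beta+d)}$ also appears in the study of uniformly weighted coreset density estimators [18].

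## 5 Conclusions

The standard tuning criteria charge a fit for the variance of independent noise, whether or not thinning has removed that noise. We showed that a selector cannot compensate for this charge, and that a penalty calibrated to the thinning algorithm restores the gain. A supervised coreset should therefore come with its ridge parameter, separate validation data, or such a penalty.

Our lower bounds are worst-case over $f^\star$, so self-tuning may still do well on particular smooth targets. The $L^2(\mathbb P)$ bound of Thm. 3 needs a representative coreset and $\hat\lambda\ge\tau$. Outside that regime we cover only GCV and ML, in the coreset or uniform norm, and we do not know whether the exponent in Thm. 2(b) is sharp. The logarithmic factor in (3) is conservative, and we have not tested the rule numerically. Bandwidth selection for thinned Nadaraya–Watson regression remains open.

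## A Proof of Thm. 1: Variance floor

For a function $F$ of $\lambda$, define
$$\dot F=-\lambda F'(\lambda)\qquad\text{and}\qquad \mathcal TF=F(\infty)-F+\dot F .$$
In the variable $1/\lambda$, the quantity $\mathcal TF$ is the gap at the origin between $F$ and its tangent line. At an admissible $\hat\lambda\in(0,\infty)$, the criterion satisfies $\dot F=0$ and $\mathcal TF\ge0$.

Let $z_j$ be the coordinates of $y$ in an orthonormal eigenbasis of $\mathbf K$. Then
$$E=\sum_jz_j^2\theta_j^2,\qquad B=\sum_jz_j^2\theta_j(1-\theta_j),\qquad R=\sum_jz_j^2(1-\theta_j)^2.$$
Since $\dot\theta_j=\theta_j(1-\theta_j)$, we have $\dot T=T-T_2$ and
$$-\tfrac12\dot R=\sum_jz_j^2\theta_j(1-\theta_j)^2\ge B-E,\qquad \mathcal TR=\sum_jz_j^2\theta_j^2(3-2\theta_j)\le3E.\tag{7}$$

*Case I: GCV with $0<\hat\lambda<\infty$.* Put $w=\mathrm{GCV}(\hat\lambda)$ and $\hat\sigma^2=w(m-T)=R/(m-T)$. Because $w\le|y|^2/m^2$, we have $R/m\le\hat\sigma^2\le|y|^2/m$.

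The function $F=R-w(m-T)^2$ satisfies $F=\dot F=0$ at $\hat\lambda$, and $F(\infty)\ge0$. Hence $\mathcal TF\ge0$. Direct calculation gives $\mathcal T[(m-T)^2]=T^2+2(m-T)T_2$, so (7) yields $3E\ge2\hat\sigma^2T_2$. The equation $\dot F=0$ reads $-\frac12\dot R=\hat\sigma^2(T-T_2)$, so (7) also yields $B\le E+\hat\sigma^2T$.

*Case II: ML with $0<\hat\lambda<\infty$.* Put $m\hat\sigma^2=y^\top(\mathbf I-\mathbf H)y$. This equals $|y|^2-E-B$ and lies in $[R,|y|^2]$. Stationarity gives $B=\hat\sigma^2T$. The inequality $\mathrm{ML}(\hat\lambda)\le\mathrm{ML}(\infty)$ gives the middle step of
$$T+\tfrac12T_2\le-\sum_j\log(1-\theta_j)\le m\log\Big(1+\frac{E+B}{m\hat\sigma^2}\Big)\le\frac{E}{\hat\sigma^2}+T.$$

*Case III: endpoints.* If $\mathbf H=0$, take $\hat\sigma=\|y\|_m$. Otherwise $\hat\lambda=0$ and $\mathbf H$ is a nonzero projection, so $B=0$ and $T=T_2$. If $\mathbf Hy=y$, take $\hat\sigma=0$. If $\mathbf Hy\ne y$, then $\mathrm{ML}(0)=+\infty$, so the criterion is GCV. Take $\hat\sigma^2=R/(m-T)$ as in Case I. From $\mathrm{GCV}(0)\le\mathrm{GCV}(\infty)$ we get
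$$E=|y|^2-R\ge R\Big(\frac{m^2}{(m-T)^2}-1\Big)\ge2\hat\sigma^2T.\qquad\square$$

For binary labels, Thm. 1 implies
$$T_2\le8E\qquad\text{and}\qquad B\le E+T.\tag{8}$$
Indeed, $\hat\sigma\le1$ always. If $E\le m/4$ then $\hat\sigma\ge\frac12$, and otherwise $T_2\le m<4E$.

## B Proof of Thm. 2: No coreset gives a quadratic gain

### B.1 Proof of part (a)

Let $\alpha=\sigma/(6\sqrt m)$ and suppose that $\|\hat f-\alpha g\|_\infty\le\alpha/2$. Then $\hat f\neq0$, so $\hat\lambda<\infty$. Also $E\le9m\alpha^2/4=\sigma^2/16$, so $\hat\sigma\ge3\sigma/4$.

By (4), $T_2\le2/9$. Thus $\theta_1<\frac12$, which means $\hat\lambda>\hat\mu_1\ge\kappa$. It follows that $T_2\ge\theta_1^2\ge\kappa^2/(4\hat\lambda^2)$, while $T\le\operatorname{tr}\hat\Sigma/\hat\lambda\le1/\hat\lambda$. Combining the two inequalities in (4) gives $B\le(1+2T/T_2)E$. Therefore
$$\|\hat f\|_k^2=\frac{B}{m\hat\lambda}\le\Big(\frac1{\hat\lambda}+\frac8{\kappa^2}\Big)\frac Em\le\frac{81\alpha^2}{4\kappa^2}.$$
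So $h=\hat f/\alpha$ has $\|h\|_k\le4.5/\kappa$, contradicting the roughness of $g$. $\square$

**Existence of rough functions.** Let $k$ be continuous with positive diagonal on a compact metric space. Partition the space into $N$ sets such that $k(x,x')\ge c>0$ whenever $x,x'$ lie in the same set. Since $\operatorname{tr}\hat\Sigma\le1$,
$$\hat\mu_1\ge\operatorname{tr}\hat\Sigma^2=m^{-2}\sum_{i,j}k(x_i,x_j)^2\ge c^2/N=:\kappa.$$
By Arzelà–Ascoli, the $\mathcal H$-ball of radius $5/\kappa$ has a finite $\frac14$-net in $\|\cdot\|_\infty$. If $\dim\mathcal H=\infty$, Riesz's lemma gives $g\in\mathcal H$ with $\|g\|_\infty=1$ at distance more than $\frac34$ from the span of the net. This $g$ is rough.

For a rank-two example, take $k(x,x')=(1+xx')/(1+b^2)$ on $[-b,b]$ with $b=0.09$. Testing $\hat\Sigma$ on the constant function gives $\kappa=1/(1+b^2)$. Any affine $h$ within $\frac12$ of $g(x)=x/b$ has slope at least $1/(2b)$, so $\|h\|_k\ge1/(2b)>5/\kappa$.

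### B.2 Proof of part (b)

Constants here depend only on $(s,d)$. For a large integer $M$, let
$$f^\star(x)=\alpha\cos(M^2x^{(1)}),\qquad\alpha=aM^{-2s},$$
where $x^{(1)}$ is the first coordinate and $a$ is small enough that $\|f^\star\|_k\le\frac12$. In particular $\alpha\le\frac12$. Suppose that $\|\hat f-f^\star\|_\infty\le a'\alpha$ for a sufficiently small constant $a'<1$. We claim that
$$T_2\ge cM^d.\tag{9}$$
Given the claim, (8) yields $cM^d\le32m\alpha^2$, that is, $M^{4s+d}\le Cm$. This fails for $M=\lceil C'm^{1/(4s+d)}\rceil$ with $C'$ large. For that $M$, the uniform error exceeds $a'\alpha\asymp m^{-2s/(4s+d)}$.

**Proof of claim (9).** Split the torus into $M^d$ equal cubes. Fix a nonzero smooth bump supported inside $(0,2\pi)^d$, and let $\varphi_\ell$ be its rescaled copy in cube $\ell$. Put $g_\ell=\varphi_\ell^2\cos(M^2x^{(1)})$.

For large $M$, the Riemann–Lebesgue lemma gives $\langle f^\star,g_\ell\rangle_k\ge c\alpha M^{4s-d}$. Each derivative of $g_\ell$ costs a factor $O(M^2)$, so $\|(1-\Delta)^sg_\ell\|_{L^1}\le CM^{4s-d}$. Hence $|\langle\hat f-f^\star,g_\ell\rangle_k|\le Ca'\alpha M^{4s-d}$. For small $a'$ we obtain
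$$\langle\hat f,g_\ell\rangle_k\ge c'M^{2s-d}\ge c''\|\varphi_\ell\|_k^2.$$
If $\hat\lambda>0$, the normal equation and $|y_i-\hat f(x_i)|\le2$ give
$$\hat\lambda\langle\hat f,g_\ell\rangle_k=\mathbb Q[(y-\hat f)g_\ell]\le2\|\varphi_\ell\|_m^2.$$
The $\varphi_\ell$ have disjoint supports and $s$ is an integer, so they are orthogonal in both $\mathcal H$ and $L^2(\mathbb Q)$. By the min–max principle, $\hat\mu_{M^d}\ge c''\hat\lambda/2$, which implies (9).

If $\hat\lambda=0$, recall that $\hat f$ lies in the span of the $k_{x_i}$. Then $\langle\hat f,g_\ell\rangle_k\neq0$ forces $\|\varphi_\ell\|_m>0$ for every $\ell$, so $T_2=\operatorname{rank}\hat\Sigma\ge M^d$. $\square$

## C Proof of Thm. 3: The best coreset has the i.i.d. rate

Constants in this section depend only on $(L,V,\delta)$, and we take $\epsilon\le\frac14$. The four criteria enter through one lemma, proved in App. C.1.

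**Lemma 1.** There is a constant $C_1$ such that, for all sufficiently small $\epsilon$, every admissible $\hat\lambda\in[\tau,\infty)$ satisfies
$$D(\hat\lambda)+B\le C_1(E+1).$$
For CV this holds with probability at least $1-\delta$.

*Part (a).* Take $\epsilon\le1/(2C_1)$ and suppose that $\|\hat f-f^\star\|_2\le\alpha/2$. Then $\hat\lambda<\infty$ and $\|\hat f\|_2\le3\alpha/2$. Def. 2, Lem. 1 and $m\alpha^2\ge1$ give
$$E\le3m\alpha^2+\epsilon B\le3m\alpha^2+\tfrac12(E+m\alpha^2).$$
Thus $E\le7m\alpha^2$, and so $D(\hat\lambda)+B\le8C_1m\alpha^2$.

Since $\langle\hat f,\phi_J\rangle_2\ge\alpha/2$, we have $\|\hat f\|_k^2\ge\alpha^2/(4\mu_J)$. The bound on $B$ therefore forces $\hat\lambda\le32C_1\mu_J$. Averaging Assum. 1 over $x\sim\mathbb P$ now gives
$$\frac{J}{1+32C_1}\le\sum_j\frac{\mu_j}{\mu_j+\hat\lambda}\le L\,D(\hat\lambda)\le8LC_1c_0J.$$
This is false when $c_0$ is small.

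*Part (b).* Def. 2 and the min–max principle give
$$\hat\mu_j\ge(1-\epsilon)\mu_j-\epsilon\tau.\tag{10}$$
So $\hat\mu_J\ge\tau/2$, and $\hat\lambda<\tau$ implies $\theta_J\ge\frac13$. By (8), $E\ge J/72\ge4m\alpha^2$ when $c_0\le1/288$. Def. 2 also gives $\|f^\star\|_m^2\le(1+2\epsilon)\alpha^2\le2\alpha^2$. Hence $\|\hat f-f^\star\|_m\ge(2-\sqrt2)\alpha>\alpha/2$. $\square$

### C.1 Proof of Lem. 1

For $\lambda\ge\tau$, Def. 2 implies $\hat\Sigma+\lambda\succeq\frac12(\Sigma+\lambda)$. By Assum. 1,
$$h_i:=\mathbf H_{ii}=\tfrac1m\langle k_{x_i},(\hat\Sigma+\lambda)^{-1}k_{x_i}\rangle_k\le\frac{2L\,D(\lambda)}m\le\frac{2L\epsilon}{\log(2m)}=:\bar h.\tag{11}$$
By (10), $\theta_j\ge\frac13$ whenever $\mu_j\ge\lambda$. Consequently
$$D(\lambda)\le9T_2+1\qquad\text{and}\qquad T\le2L\,D(\lambda)\le18LT_2+2L.\tag{12}$$
It therefore suffices to prove that, at $\hat\lambda$,
$$T_2\le C(E+1)\qquad\text{and}\qquad B\le C(E+T+1).\tag{13}$$
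For GCV and ML, this follows from (8).

**Proof of claim (13) for LOO.** Let $\hat y=\mathbf Hy$ and $e=y-\hat y$. Write $\mathrm{LOO}=R+\Pi$, where
$$\Pi=\sum_ie_i^2\big[(1-h_i)^{-2}-1\big],\qquad
\dot\Pi=2\sum_ie_i\dot e_i\big[(1-h_i)^{-2}-1\big]+2\sum_i\frac{e_i^2\,\dot h_i}{(1-h_i)^3}.$$
We use three facts.

- Binary labels give $|e_i|\le1+|\hat y_i|$ and $|e_i^2-1|\le2|\hat y_i|+\hat y_i^2$.
- Since $\dot{\mathbf H}=\mathbf H-\mathbf H^2$, we have $0\le\dot h_i\le h_i$ and $\sum_i\dot h_i=T-T_2$.
- Since $\dot e=-(\mathbf I-\mathbf H)\hat y$, we have $|\dot e|^2\le E$.

For $\bar h\le\frac12$, it follows that $|\Pi-2T|$ and $|\dot\Pi-2(T-T_2)|$ are each at most
$$C\sum_ih_i\big(h_i+|\hat y_i|+\hat y_i^2+|\dot e_i|+|\hat y_i\dot e_i|\big)\le C\big(\bar hT+\sqrt{\bar hTE}+\bar hE\big)\le C\sqrt{\bar h}\,(T+E).$$
Now $\Pi(\infty)=0$, so admissibility and (7) give
$$0\le3E-2T_2+C\sqrt{\bar h}(T+E),\qquad 0\le2E-2B+2T+C\sqrt{\bar h}(T+E).$$
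For small $\epsilon$, (12) lets us absorb the term $C\sqrt{\bar h}\,T$ in the first inequality. This proves (13).

**Proof of claim (13) for CV.** Put $a_{iv}=\mathbf 1\{v_i=v\}-1/V$, and define
$$b=\mathbb Q[y\,k_x],\qquad\zeta_v=\tfrac1m\sum_ia_{iv}y_ik_{x_i},\qquad G_v=\tfrac1m\sum_ia_{iv}\,k_{x_i}\otimes k_{x_i}.$$
Write $\operatorname{avg}$ for the average over $v$, and set $A=\hat\Sigma+\lambda$ and $V'=V/(V-1)$. Then
$$f_v=(A-V'G_v)^{-1}(b-V'\zeta_v),\qquad \dot f_v=\lambda(A-V'G_v)^{-1}f_v,$$
$$\mathrm{CV}-\mathrm{CV}(\infty)=\operatorname{avg}\big[\langle f_v,(\hat\Sigma+VG_v)f_v\rangle_k-2\langle b+V\zeta_v,f_v\rangle_k\big].\tag{14}$$
Let $S=A^{-1}\hat\Sigma$, $u=A^{-1/2}b$ and $w_v=V'A^{-1/2}\zeta_v$, so that $\sum_vw_v=0$. For $q=0,1,2$, define
$$U_q=m\langle u,S^qu\rangle_k,\qquad W_q=m\operatorname{avg}\langle w_v,S^qw_v\rangle_k.$$
These are nonnegative and nonincreasing in $q$, with $U_0=E+B$ and $U_1=E$.

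Fix a small $\gamma\in(0,\frac14]$. We claim that if $\epsilon$ is small enough, then with probability at least $1-\delta$, simultaneously for all $\lambda\ge\tau$ and all $v$,
$$\|A^{-1/2}G_vA^{-1/2}\|_{\rm op}\le\gamma,\qquad W_0\le C(T+1),\qquad W_1\ge cT_2-C.\tag{15}$$
Here $c$ and $C$ do not depend on $\gamma$. On this event,
$$A^{1/2}f_v=(I+O(\gamma))(u-w_v),\qquad A^{1/2}\dot f_v=(I-S+O(\gamma))(u-w_v),$$
where $O(\gamma)$ denotes an operator of norm at most $C\gamma$. Substitute these into (14) and its derivative. In the leading terms, the cross products of $u$ and $w_v$ average to zero. Up to errors of size $C\gamma(U_0+W_0)$, we obtain
$$\begin{aligned}
\mathrm{CV}-\mathrm{CV}(\infty)&\approx U_1-2U_0+W_1+2(V-1)W_0,\\
\dot{\mathrm{CV}}&\approx4U_1-2U_2-2U_0+2(V-1)W_0-2(V-2)W_1-2W_2,\\
\mathcal T\,\mathrm{CV}&\approx3U_1-2U_2-(2V-3)W_1-2W_2.
\end{aligned}$$
For small $\gamma$, the equation $\dot{\mathrm{CV}}=0$ gives $U_0\le C(E+W_0)$. With (15), this is the second half of (13).

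Since $2V-3\ge1$, the inequality $\mathcal T\,\mathrm{CV}\ge0$ then gives $W_1\le3E+C\gamma(E+W_0)$. By (15) and (12),
$$cT_2\le C(E+1)+C\gamma T_2.$$
Choosing $\gamma$ small proves the first half of (13).

**Proof of claim (15).** At $\lambda=\tau$, write $A^{-1/2}G_vA^{-1/2}=\sum_ia_{iv}M_i$. The fixed operators $M_i\succeq0$ act on a space of dimension at most $m$. They satisfy $\sum_iM_i\preceq I$ and, by (11), $\|M_i\|_{\rm op}\le\bar h$. The summands are therefore independent and centered, with norms at most $\bar h$ and total variance of norm at most $\bar h$.

The matrix Bernstein inequality [19, Thm. 1.4] bounds the probability that the norm exceeds $\gamma$ by $2m\exp(-\gamma^2/(3\bar h))$. This is at most $\delta/(2V)$ for small $\epsilon$. The bound persists for $\lambda>\tau$, because increasing $\lambda$ multiplies the operator on both sides by a contraction.

For the other two bounds, let $\xi_v=(a_{iv}y_i)_{i=1}^m$, so that $W_q=V'^2\operatorname{avg}\xi_v^\top\mathbf H^{q+1}\xi_v$. The entries of $\xi_v$ are independent, centered and bounded by 1, with variance $p=(V-1)/V^2$. Let $\mathbf P_\ell$ project onto the first $\ell$ eigenvectors of $\mathbf K$. Then $X_\ell=|\mathbf P_\ell\xi_v|^2$ has mean $p\ell$ and variance at most $2\|\mathbf P_\ell\|_F^2=2\ell$. By Chebyshev's inequality,
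$$\Pr\big(|X_\ell-p\ell|>p\ell/2+t\big)\le\frac{2\ell}{(p\ell/2+t)^2}.$$
The sum of these bounds over $\ell=m$ and all powers of two below $m$ is $O(1/t)$. It is at most $\delta/(2V)$ for a large constant $t$. Outside these events, monotonicity of $X_\ell$ gives
$$p\ell/4-t\le X_\ell\le3p\ell+t\qquad\text{for all }\ell\le m.$$
Finally, for $q\ge1$ we have $\mathbf H^q=\sum_\ell(\theta_\ell^q-\theta_{\ell+1}^q)\mathbf P_\ell$ with $\theta_{m+1}=0$. The weights are nonnegative and sum to at most 1. Hence, for every $\lambda$,
$$\tfrac p4\operatorname{tr}\mathbf H^q-t\le\xi_v^\top\mathbf H^q\xi_v\le3p\operatorname{tr}\mathbf H^q+t.$$
A union bound over $v$ proves (15). $\square$

## D Proof of Thm. 4: Adaptive tuning from the coreset

Write $\operatorname{pen}(\lambda)=\psi(\lambda)\log^4n$, and let $\lambda_*$ solve $\psi(\lambda_*)=\lambda_*^{\beta/s}$. Then $\tau_0\le\lambda_*\le1$ and
$$\lambda_*^{\beta/s}\asymp n^{-2\beta/(2\beta+d)}+m^{-4\beta/(2\beta+2r+d)}.$$
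The number $\tau_0$ lies between two fixed negative powers of $n$. Its definition gives $\tau_0^{-(d+4r)/2s}\le m^2$, so $D(\tau_0)\le C\tau_0^{-d/2s}\le Cm^{2/3}$. This proves the first assertion.

Let $g$ be the projection of $f^\star$ onto the frequencies $|\omega|\le\lambda_*^{-1/2s}$. Then
$$\|g\|_{k_r}\le C\qquad\text{and}\qquad\|f^\star-g\|_2^2+\lambda_*\|g\|_k^2\le C\lambda_*^{\beta/s}.\tag{16}$$

**Step I: Second moments.** Integrating the tail bound implied by (1) gives $\mathbb E[\mathbf 1_{\mathcal E}((\mathbb P_n-\mathbb Q)F)^2]\le4\nu^2\|F\|_{k_{\rm alg}}^2$. For $F(x,y)=g_0(x)+yg_1(x)$, we have $\|F\|_{k_{\rm alg}}^2\le\|g_0\|_{k_r}^2+\|g_1\|_{k_r}^2$. Let $\mathbb P$ also denote the joint law of $(X,Y)$. Adding the sampling variance gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}((\mathbb Q-\mathbb P)F)^2\big]\le\frac{2\|F\|_\infty^2}n+8\nu^2\big(\|g_0\|_{k_r}^2+\|g_1\|_{k_r}^2\big).\tag{17}$$
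Put $t_j(\lambda)=\mu_j/(\mu_j+\lambda)$. Since $2s>d+2r$,
$$\sum_jt_j(\lambda)\,j^q\le C\lambda^{-(1+q)d/2s}\qquad\text{for }\lambda\le1,\ q\in\{0,2r/d\}.\tag{18}$$

**Step II: The coreset is representative.** Products of Fourier basis functions are bounded by 2 and satisfy $\|\phi_i\phi_j\|_{k_r}^2\le C(i^{2r/d}+j^{2r/d})$. The squared Hilbert–Schmidt norm of $(\Sigma+\tau_0)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\tau_0)^{-1/2}$ is
$$\sum_{i,j}t_i(\tau_0)\,t_j(\tau_0)\big((\mathbb Q-\mathbb P)\phi_i\phi_j\big)^2.$$
By (17) and (18), its expectation on $\mathcal E$ is at most
$$C\tau_0^{-d/2s}\psi(\tau_0)\log^2n=C\tau_0^{(2r-d)/2s}\log^2n\longrightarrow0.$$
By Markov's inequality, the coreset is $(\epsilon,\tau_0)$-representative on $\mathcal E$ except with probability $o(1)$.

**Step III: The penalty dominates the noise.** Define
$$\eta(\lambda)^2=\sum_jt_j(\lambda)\big((\mathbb Q-\mathbb P)[(y-g)\phi_j]\big)^2.$$
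The Sobolev space of order $r>d/2$ is an algebra, so (16) gives $\|g\phi_j\|_{k_r}^2+\|\phi_j\|_{k_r}^2\le Cj^{2r/d}$. By (17) and (18), $\mathbb E[\mathbf 1_{\mathcal E}\,\eta(\lambda)^2]\le C\psi(\lambda)\log^2n$.

Apply Markov's inequality at the $O(\log n)$ points $\lambda=2^i\tau_0\le1$. On $\mathcal E$, except with probability $O(1/\log n)$, we have $16\eta(\lambda)^2\le\operatorname{pen}(2\lambda)$ at all of them. Both $\eta$ and $\operatorname{pen}$ are nonincreasing, so
$$16\,\eta(\lambda)^2\le\operatorname{pen}(\lambda)\qquad\text{for all }\lambda\in[\tau_0,1].\tag{19}$$
For large $n$, the conclusions of Steps II and III hold together with probability at least $1-\delta$.

**Step IV: Basic inequality.** Let $\tilde f=\hat f_{\tilde\lambda}$ and $h=\tilde f-g$. The first term in (3) is the minimum value of the KRR objective. Comparing $(\tilde f,\tilde\lambda)$ with $(g,\lambda_*)$ therefore gives
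$$\|h\|_m^2+\tilde\lambda\|\tilde f\|_k^2+\operatorname{pen}(\tilde\lambda)\le2\mathbb Q[(y-g)h]+\lambda_*\|g\|_k^2+\operatorname{pen}(\lambda_*).$$
Put $\lambda'=\min(\tilde\lambda,\lambda_*)$ and $\rho^2=\|h\|_2^2+\lambda'\|h\|_k^2$. Representativeness yields
$$\tfrac14\rho^2\le\tfrac12\big(\|h\|_m^2+\lambda'\|h\|_k^2\big)\le\|h\|_m^2+\tilde\lambda\|\tilde f\|_k^2+\lambda_*\|g\|_k^2.$$
Since $\rho^2=\sum_j\langle h,\phi_j\rangle_2^2/t_j(\lambda')$, Cauchy–Schwarz gives
$$2\mathbb Q[(y-g)h]\le2\big(\|f^\star-g\|_2+\eta(\lambda')\big)\rho\le16\|f^\star-g\|_2^2+16\eta(\lambda')^2+\tfrac18\rho^2.$$
By (19), $16\eta(\lambda')^2\le\operatorname{pen}(\tilde\lambda)+\operatorname{pen}(\lambda_*)$. Combining these bounds with (16),
$$\tfrac18\rho^2\le16\|f^\star-g\|_2^2+2\lambda_*\|g\|_k^2+2\operatorname{pen}(\lambda_*)\le C\lambda_*^{\beta/s}\log^4n.$$
As $\|\tilde f-f^\star\|_2\le\rho+\|f^\star-g\|_2$, this proves (6).

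When $\beta=s$, Def. 2 also gives $\|h\|_m^2\le2\rho^2$ and $\|f^\star-g\|_m^2\le2\|f^\star-g\|_2^2+\tau_0\le C\lambda_*$. This proves the last assertion. $\square$
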